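# Leaky Deception about Many Facts: Quota Rules are Asymptotically the Most Verifiable Low-Influence Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deceiver often reports many facts, while her opponent cares about only one conclusion drawn from them. We study this situation using signaling games with evidence. A sender reports on $n$ independent, identically distributed bits and may lie without limit. A fixed, informative but imperfect detector checks each entry. The receiver tries to guess a Boolean function of the bits, and the sender wants him to fail. As $n\to\infty$, we prove that 1) among functions with vanishing influences and a given nondegenerate limiting mean, quota rules such as majority give the receiver the highest equilibrium utility, and 2) this utility is that of an explicit Gaussian decision problem. For quota rules and binary lie detectors, we also prove that 3) in every equilibrium the fraction of truthful entries tends to one if the detector is aggressive and to zero if it is conservative, and 4) among detectors of quality $J$, the equal-error-rate detector is best for the receiver exactly when $J\ge 1/3$. The first result extends the Majority is Stablest theorem to noise that is controlled by an adversary who knows the whole input.

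## I. Introduction

Many deceptive reports are long. A network defender presents thousands of hosts to an attacker, and any of them may be disguised. An official announces the contents of thousands of ballots. In each case the other party has an unreliable check for individual entries, but his decision depends on an aggregate. He wants to know whether the network consists mostly of honeypots, or who won the election.

### A. Evidence about One Fact

Pawlick, Colbert, and Zhu [1] analyze a report about a single bit. Their detector raises an alarm with probability $\beta$ after a lie and with probability $\alpha<\beta$ after a true statement. They call $J=\beta-\alpha$ its *quality* and $G=\alpha+\beta-1$ its *aggressiveness*. The detector is *aggressive* if $G>0$, *conservative* if $G<0$, and *equal-error-rate* (EER) if $G=0$.

For intermediate priors, symmetric stakes, and $G\neq0$, their sender mixes truth with lies. She favors truth against an aggressive detector and lies against a conservative one. Their numerical results indicate that, at fixed $J$, the receiver does best with an EER detector.

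### B. Evidence about an Aggregate

Suppose now that the same detector checks each of $n$ entries. Which aggregates can the receiver verify best, and how well?

One might expect the sender to treat the entries separately. The problem would then be one of prediction under independent noise, which is well understood. But the sender sees all of the facts before she speaks, so she can coordinate her lies. We show that coordination changes both the value of the game and the nature of its equilibria.

### C. Contributions

All results concern the limit $n\to\infty$ with i.i.d. binary facts, opposed interests, and a fixed detector.

1. For every finite detector that is imperfect and informative after each message, we bound the receiver's equilibrium utility over all low-influence aggregates with a given nondegenerate limiting mean (Theorem 1). Quota rules attain the bound (Theorem 2).
2. For the detector of [1] and a majority of fair bits with equal stakes, the probability of a correct guess in equilibrium tends to
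$$\frac12+\frac1\pi\arcsin\frac{J}{\sqrt{1+2J|G|-G^2}}.\tag{1}$$
If $G\ne0$, the sender cannot achieve this value by applying one rule independently to each entry (Proposition 1).
3. For that detector with $G\neq 0$ and quota rules, the fraction of truthful entries obeys a zero–one law (Theorem 3).
4. For that detector and quota rules, we determine when EER is the best choice at a given quality (Corollary 1).

### D. Related Work

Cheap talk originates with Crawford and Sobel [2]. Kartik adds lying costs [3]. Balbuzanov [4] and Ederer and Min [5] study lie detection in cheap talk and in persuasion. Like [1], these works concern a single message.

The closest mathematical results are the Majority is Stablest theorem of Mossel, O'Donnell, and Oleszkiewicz [6] and Mossel's extension to correlated spaces [7, Theorem 1.14 and Proposition 1.15]. The latter shows that majority is asymptotically the most predictable balanced low-influence function under a fixed memoryless channel. Refinements and other proofs appear in [8]–[10], and optimal predictors are studied in [11]. In our game, [7] gives an upper bound by fixing an independent strategy for the sender. For majority, Proposition 1 shows that this bound is not sharp when $G\neq0$.

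Majority is also optimal against an adversary who may change a bounded number of votes, by Harper's inequality [12, Proposition 2.3]. Our sender has no budget and is restrained only by evidence. In this respect she resembles the jammer of an arbitrarily varying channel [13], with full knowledge of the input. Inference from corrupted inputs is treated as a zero-sum game, with algorithmic aims, in [14].

Our proof borrows several ideas. The score in Definition 1 is related to Warner's estimator for randomized response [15], and Lemma 4 is a least-favorable-direction argument in the spirit of Stein [16]. Soft minima and cavity expansions come from spin glass theory [17]. The passage from a gradient bound to a Gaussian comparison follows Bobkov [18] and Bakry and Ledoux [19]. The new step is a sharp gradient bound for a soft minimum over the sender's replies, valid for every strategy of the receiver.

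Section II sets up the game, and Section III finds its limiting value. Section IV varies the detector. Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

## II. Model

### A. Types, Messages, Evidence, and Actions

The sender $S$ has type $\theta\in\{0,1\}^n$. Its entries are independent and equal to one with probability $p\in(0,1)$. We standardize them by
$$x(t)=\frac{t-p}{\sqrt{p(1-p)}},\qquad x_i=x(\theta_i).$$

Knowing $\theta$, $S$ sends a possibly random report $m\in M^n$, where $M$ is finite. The detector then draws $e_i\sim\lambda(\cdot\mid\theta_i,m_i)$ from a finite set, independently over $i$. The receiver $R$ observes the report and the evidence, and chooses $a\in\{0,1\}$. We write $\phi(m,e)$ for the probability that he chooses $a=1$.

Two assumptions hold throughout.

- **Assumption 1 (informative).** For every $m\in M$, $\lambda(\cdot\mid0,m)\ne\lambda(\cdot\mid1,m)$.
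- **Assumption 2 (imperfect).** Some pair $(m,e)$ satisfies $\lambda(e\mid0,m)\lambda(e\mid1,m)>0$.

The *binary detector* of [1] has binary messages and evidence, with $\lambda(1\mid t,t)=\alpha$ and $\lambda(1\mid t,1-t)=\beta$. It satisfies both assumptions when $0<J<1$, which we always require. The cases $\alpha=0$ and $\beta=1$ are each allowed.

### B. Utility Functions

An *aggregate* is a function $f:\{0,1\}^n\to\{0,1\}$. Fix $\Delta_0,\Delta_1>0$. The receiver earns $\Delta_{f(\theta)}$ if $a=f(\theta)$ and zero otherwise. The utility of $S$ depends only on $(\theta,a)$, and each type strictly prefers $a\ne f(\theta)$. With $w=\Delta_1f-\Delta_0(1-f)$, the expected utility of $R$ is
$$\Delta_0\,\mathbb P(f=0)+\mathbb E[w(\theta)\phi(m,e)].\tag{2}$$

The *influence* $\mathrm{Inf}_i(f)$ is the expected variance of $f$ given all entries except $\theta_i$. For $z\in\mathbb R$, the *quota rule* $q_{n,z}$ is the indicator of $n^{-1/2}\sum_ix_i\ge z$. The *majority game* is the case $p=1/2$, $\Delta_0=\Delta_1=1$, and $f=q_{n,0}$.

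### C. Equilibrium Concept

As in [1], we use perfect Bayesian Nash equilibrium (PBNE). One exists because the game is finite.

**Lemma 1.** *Every PBNE is a saddle point of (2), with $R$ maximizing and $S$ minimizing. Hence all PBNE give $R$ the same expected utility, denoted by $U(f)$.*

*Proof:* Each type of $S$ minimizes the probability that $a=f(\theta)$, so her strategy minimizes (2). The receiver acts optimally after every observation of positive probability, so his strategy maximizes (2). ∎

## III. Equilibrium Results

We first describe the detector by a single number. This number gives both a bound for all low-influence aggregates and the value for quota rules.

### A. Lie-Proof Scores

**Definition 1.** A real function $g(m,e)$ of one entry is a *lie-proof score* if
$$\sum_e\lambda(e\mid t,m)\,g(m,e)=x(t)\quad\text{for all }t\in\{0,1\},\ m\in M.$$
Let $v_g(t,m)$ be its variance given $(t,m)$. The *effective noise* of the detector is
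$$V=\min_g\Big\{(1-p)\max_m v_g(0,m)+p\max_m v_g(1,m)\Big\}.\tag{3}$$

Lie-proof scores exist by Assumption 1. The minimum is attained because the objective is coercive in the values of $g$ at possible observations. Assumption 2 gives $V>0$.

The binary detector has exactly one lie-proof score:
$$g(m,e)=x(m)+\big(x(1-m)-x(m)\big)\frac{e-\alpha}{J}.$$
Its variances after a true and a false statement are
$$v_g(t,t)=\frac{\alpha(1-\alpha)}{p(1-p)J^2},\qquad v_g(t,1-t)=\frac{\beta(1-\beta)}{p(1-p)J^2}.\tag{4}$$
Taking the larger one gives
$$V=\frac{1-(J-|G|)^2}{4p(1-p)J^2}.\tag{5}$$

Next, let $Z$ and $N$ be independent standard normal variables, with distribution function $\Phi$. Let $w_z$ equal $\Delta_1$ on $[z,\infty)$ and $-\Delta_0$ elsewhere. Define
$$\Lambda(V,z)=\Delta_0\Phi(z)+\max_{\psi:\mathbb R\to[0,1]}\mathbb E\big[w_z(Z)\,\psi(Z+\sqrt V N)\big].\tag{6}$$
This is the utility of a receiver who must decide whether $Z\ge z$ after seeing $Z+\sqrt VN$. His posterior probability increases continuously from zero to one in the observation. Hence a test with a finite threshold $y^*$ attains the maximum.

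### B. A Bound for All Low-Influence Aggregates

**Theorem 1.** *Fix $p$, $\Delta_0$, $\Delta_1$, and a detector that satisfies Assumptions 1–2. Let $f_n:\{0,1\}^n\to\{0,1\}$ satisfy $\max_i\mathrm{Inf}_i(f_n)\to0$ and $\mathbb P(f_n=0)\to\Phi(z)$ for some $z\in\mathbb R$. Then*
$$\limsup_{n\to\infty}U(f_n)\le\Lambda(V,z).$$

*Proof:* See Appendices A–C. ∎

*Remark 1.* The aggregates need not be monotone or symmetric, and $R$ may process the report and the evidence in any way. The influence condition cannot be dropped (see Section V).

*Remark 2.* For a binary EER detector, $m_i\oplus e_i$ is a copy of $\theta_i$ flipped with probability $\alpha$, whatever $S$ does. She can do no better than to send a constant report, and Theorem 1 reduces to the known bound of [6], [7].

### C. Quota Rules Attain the Bound

**Theorem 2.** *Under Assumptions 1–2, $U(q_{n,z})\to\Lambda(V,z)$ for every $z\in\mathbb R$. Moreover, $R$ has strategies whose expected utility tends to $\Lambda(V,z)$ uniformly over all strategies of $S$.*

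*Proof:* See Appendix D. ∎

In the majority game, $\Lambda(V,0)=\frac12+\frac1\pi\arcsin\big((1+V)^{-1/2}\big)$. Together with (5), this gives (1).

*Remark 3.* The receiver sums the optimal lie-proof scores and estimates the variance of the sum. If $S$ has supplied less noise than $V$, he adds the difference himself. His limiting utility is then independent of her strategy. This parallels the single-entry robustness result in [1, Corollary 2].

### D. Independent Lies Are Not Enough

Call a strategy of $S$ *entrywise* if it applies one kernel $\sigma(m\mid t)$ independently to each entry. For a single entry under this kernel, let $\rho_\sigma\geq 0$ be defined by $\rho_\sigma^2=\operatorname{Var}\mathbb E[x\mid m,e]$.

**Proposition 1.** *In the majority game, the best accuracy of $R$ against a fixed entrywise strategy tends to $\frac12+\frac1\pi\arcsin\rho_\sigma$. For a binary detector with $G\ne0$, we have $\min_\sigma\rho_\sigma^2>1/(1+V)$.*

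*Proof:* The first claim is clear if $\rho_\sigma\in\{0,1\}$. Otherwise, the $x_i$ are independent given the observations. Thus $n^{-1/2}\sum_ix_i$ is conditionally asymptotically normal with variance $1-\rho_\sigma^2$. Its conditional mean is asymptotically normal with variance $\rho_\sigma^2$. The formula follows.

For the second claim, the Cauchy–Schwarz inequality gives
$$\rho_\sigma^2\ge\frac{(\mathbb E[xg])^2}{\mathbb E g^2}=\frac1{1+\mathbb E v_g}\ge\frac1{1+V}.$$
The variances in (4) differ, since $\alpha(1-\alpha)-\beta(1-\beta)=JG$. The last inequality is therefore strict unless $S$ always tells the truth or always lies. In those two cases $\rho_\sigma=1$. Finally, $\rho_\sigma^2=\sup_\gamma\mathbb E[2x\gamma(m,e)-\gamma(m,e)^2]$ is lower semicontinuous in $\sigma$, so the minimum is attained. ∎

## IV. Comparative Statics

This section concerns binary detectors and quota rules, with arbitrary fixed $p$, $\Delta_0$, $\Delta_1$, and $z$.

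### A. Truth-Induction

Let $\tau_n$ be the fraction of entries with $m_i=\theta_i$.

**Theorem 3 (Zero–One Law).** *Fix a binary detector, and choose any PBNE for each quota rule $q_{n,z}$. Then $\tau_n\to1$ in probability if $G>0$, and $\tau_n\to0$ in probability if $G<0$.*

*Proof:* See Appendix E. ∎

*Remark 4.* In the majority game, a constant report has $\rho_\sigma=J/\sqrt{1-G^2}$. Comparison with (1) shows that a receiver with an aggressive detector does strictly worse against the almost entirely truthful equilibrium report than against a report that says nothing.

Intuitively, a majority is decided by a margin of order $\sqrt n$, and a vanishing fraction of lies can conceal that margin. The sender uses the other entries to make the evidence as noisy as possible. An aggressive detector is noisiest when it hears the truth.

### B. Equilibrium Utility

Detectors of quality $J$ satisfy $|G|\le1-J$.

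**Corollary 1.** *Fix $J\in(0,1)$. Over feasible $G$, the limiting utility of $R$ for a quota rule strictly decreases in $|G|$ for $|G|\le J$ and strictly increases for $|G|\ge J$. The EER detector is optimal if and only if $J\ge1/3$. For $J<1/3$, the optimal detectors are those with $\alpha=0$ or $\beta=1$.*

*Proof:* The function $\Lambda$ is strictly decreasing in $V$ (Appendix E). By (5), the best detector maximizes $(J-|G|)^2$. The two endpoint values are $J^2$ and $(1-2J)^2$, and the first is at least the second exactly when $J\ge1/3$. ∎

Thus the monotonicity in $|G|$ proposed for one entry in [1, Proposition 2] extends to large quota rules exactly when $J\ge1/2$.

## V. Case Study

A defender operates $n$ hosts, each of which is a honeypot with probability $1/2$. She chooses how each host appears. An attacker scans all hosts and guesses whether honeypots form a majority. His detector has $\alpha=0.3$ and $\beta=0.9$, the values used in [1]. Table I gives his limiting accuracy when he best responds to four defenses. The third row is a numerical minimization of $\rho_\sigma$.

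**Table I. Limiting outcomes in the majority game**

| Defense | Truthful fraction | Squared correlation | Accuracy |
|---|---|---|---|
| Single-host equilibrium on each host | 0.75 | 0.455 | 0.736 |
| All hosts look alike | 0.50 | 0.375 | 0.710 |
| Best entrywise strategy | 0.55 | 0.370 | 0.708 |
| Equilibrium | 1 | 0.300 | 0.685 |

The best defense disguises only a vanishing fraction of the hosts. By Theorem 1, no other balanced low-influence question about the network can be answered with higher limiting accuracy. In contrast, the attacker can classify one specified host with equilibrium accuracy $\beta/(\alpha+\beta)=0.75$ [1]. This shows that Theorem 1 needs its influence condition.

## VI. Discussion

For large quota rules, the value of a detector depends only on the worst-case variance of its best lie-proof score. The same number limits what the receiver can learn about any low-influence aggregate. This gives a design criterion that differs from the one for a single fact. It also shows that the share of true statements can be a poor measure of how informative a report is.

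Our results give no rate of convergence. They also do not cover facts with more than two values, or a sender who sees early alarms before she completes her report.

## Appendix A: Preliminaries

For $A:\{0,1\}^n\to\mathbb R$, let $\mathbb E_iA$ be the average over $\theta_i$, and let $\partial_iA=\mathbb E_i[x_iA]$. Then $A=\mathbb E_iA+x_i\partial_iA$ and $\mathrm{Inf}_i(f)=\|\partial_if\|_2^2$. Write $\nabla A=(\partial_iA)_i$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm.

The products $x_Q=\prod_{i\in Q}x_i$ form an orthonormal basis. The noise operator $T_\mu$ keeps each entry with probability $\mu$ and resamples it otherwise, so $T_\mu x_Q=\mu^{|Q|}x_Q$.

Let $I=\Phi'\circ\Phi^{-1}$. This function is concave and satisfies $II''=-1$. If $Y\in[0,1]$ and $N$ is standard normal, then $\mathbb E[YN]\le I(\mathbb EY)$, because the indicator of an upper tail of $N$ is extremal.

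We use two published facts.

- **(F1) Hypercontractivity** [20, Chapter 10]. For each $\mu\in(0,1)$ there is $q\in(2,3]$, depending only on $\mu$ and $p$, such that $\|T_\mu A\|_q\le\|A\|_2$. Functions of degree at most $d$ satisfy $\|A\|_4\le C_{d,p}\|A\|_2$.
- **(F2) Normal approximation in $L^1$** [21]. A sum of independent centered variables, each bounded in absolute value by $b$, can be coupled with a centered normal variable of the same variance so that their expected distance is at most $Cb$. The constant $C$ is universal.

The first lemma is Bobkov's inequality [18] with an error term that allows $p\neq1/2$. We use his induction.

**Lemma 2.** *If $A$ takes values in $[\delta,1-\delta]$, then*
$$I(\mathbb EA)\le\mathbb E\sqrt{I(A)^2+|\nabla A|^2}+C_{\delta,p}\sum_i\mathbb E|\partial_iA|^3.$$

*Proof:* For $n=1$, write $A=a+bx$. Taylor expansion gives
$$\mathbb E\sqrt{I(A)^2+b^2}=I(a)+\frac{b^2}2\Big(I''(a)+\frac1{I(a)}\Big)+O(|b|^3)=I(a)+O(|b|^3).$$
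For general $n$, let $A_k=\mathbb E[A\mid\theta_1,\dots,\theta_k]$. For $i<k$ we have $\partial_iA_{k-1}=\mathbb E_k\partial_iA_k$. The one-variable case and convexity of the Euclidean norm give
$$\sqrt{I(A_{k-1})^2+|\nabla A_{k-1}|^2}\le\mathbb E_k\sqrt{I(A_k)^2+|\nabla A_k|^2}+C|\partial_kA_k|^3.$$
Take expectations, sum over $k$, and use $\|\partial_kA_k\|_3\le\|\partial_kA\|_3$. ∎

**Lemma 3.** *Fix $\mu\in(0,1)$. For each $n$, let $A_i$ and $A_i'$ be functions that do not depend on $\theta_i$. Suppose that $\sum_i(\|A_i\|_2^2+\|A_i'\|_2^2)$ stays bounded and $\max_i\|A_i\|_2\to0$. Then*
$$\mathbb E\Big|\sum_ix_i(T_\mu A_i)(T_\mu A_i')\Big|\to0.$$

*Proof:* Truncate both smoothed factors at degree $d$. By Cauchy–Schwarz, this changes the sum by at most $C\mu^d$ in $L^1$. Let $X_i$ be the product of the truncated factors. It has degree at most $2d$ and does not depend on $\theta_i$. Hence each basis function occurs in at most $2d+1$ of the terms $x_iX_i$. By (F1),
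$$\Big\|\sum_ix_iX_i\Big\|_2^2\le(2d+1)\sum_i\|X_i\|_2^2\le C_{d,p}\sum_i\|A_i\|_2^2\|A_i'\|_2^2\to0.$$
Now let $d\to\infty$. ∎

## Appendix B: A Soft Minimum over the Replies of $S$

### 1) A reference strategy

Fix a kernel $\sigma(m\mid t)>0$. Let $W$ be the minimum of $\mathbb Ev_g(t,m)$ over lie-proof scores $g$, where $t$ has the prior law and $m\sim\sigma(\cdot\mid t)$. Let $g_\sigma$ attain it. By Assumption 2, $0<W\le V$.

The objective is affine in $\sigma$ and is convex and continuous in $g$. The set of all kernels is compact and convex. By Sion's minimax theorem [22], some kernel has minimum equal to $V$. Mixing that kernel with a small amount of the uniform kernel shows that *$W$ can be made arbitrarily close to $V$ with $\sigma>0$.*

Generate one entry as follows.

1. Draw $t$ from the prior, and draw an intention $s\sim\sigma(\cdot\mid t)$.
2. With probability $1/2$ set $m=s$. Otherwise draw $m$ afresh from $\sigma(\cdot\mid t)$.
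3. Draw $e\sim\lambda(\cdot\mid t,m)$, and put $o=(m,e)$.

Given $t$, the message has law $\sigma(\cdot\mid t)$. Given $(t,s)$, the support of $o$ is $O_t=\{(m,e):\lambda(e\mid t,m)>0\}$, which does not depend on $s$. Assumption 2 says that $O_0\cap O_1\ne\emptyset$.

Put $\zeta=g_\sigma(o)-x(t)$. Then $\mathbb E[\zeta\mid t,s]=0$ and $\mathbb E\zeta^2=W$.

**Lemma 4.** *There is a function $\kappa(t,s)$ with $\mathbb E[\kappa\mid t]=0$ such that every function $\gamma(o)$ satisfies*
$$W\,\mathbb E[\gamma x]=\mathbb E[\gamma\zeta]-\mathbb E[\gamma\kappa].\tag{7}$$

*Proof:* Let $\mathcal A\gamma=\mathbb E[\gamma\mid t,s]-\mathbb E[\gamma\mid t]$. Suppose that $\mathcal A\gamma=0$. Then $\mathbb E[\gamma\mid t,m]$ does not depend on $m$, so it equals $a+bx(t)$ for some constants $a,b$.

Adding any multiple of $\gamma-a-bg_\sigma$ to $g_\sigma$ gives another lie-proof score. By minimality, $\mathbb E[(\gamma-a-bg_\sigma)\zeta]=0$. Hence $\mathbb E[\gamma\zeta]=bW=W\mathbb E[\gamma x]$.

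The linear functional $\mathbb E[\gamma\zeta]-W\mathbb E[\gamma x]$ thus vanishes on the kernel of $\mathcal A$. It therefore equals $\mathbb E[\kappa'\mathcal A\gamma]$ for some $\kappa'(t,s)$. Take $\kappa=\kappa'-\mathbb E[\kappa'\mid t]$. ∎

### 2) The soft minimum

Fix $\delta\in(0,1/2)$, $\varepsilon\in(0,1)$, and a receiver strategy $\phi$ with values in $[\delta,1-\delta]$. In Appendices B–C, constants $C$ may depend on $p$, $\lambda$, $\Delta_0$, $\Delta_1$, $\sigma$, and $\delta$. Constants $C_\varepsilon$ and those in $O(\cdot)$ may also depend on $\varepsilon$. None depends on $n$ or $\phi$.

Take $n$ independent entries $(\theta_i,s_i,o_i)$ as above, with associated variables $\zeta_i$ and $\kappa_i$. For $L\ge1$, define
$$F=\mathbb E[\phi\mid\theta,s],\qquad H=-\frac1L\log\mathbb E[e^{-LF}\mid\theta],\qquad D=e^{-L(F-H)}.$$
Then $\mathbb E[D\mid\theta]=1$ and $D\le e^L$. Write $\langle Y\rangle=\mathbb E[DY\mid\theta]$.

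Each $s$ specifies a mixed report that type $\theta$ could send, and $\min_sF\le H\le\max_sF$. The sender can choose a minimizing $s$ when $w>0$ and a maximizing $s$ when $w<0$. Therefore
$$\text{the utility that }\phi\text{ guarantees is at most }\Delta_0\mathbb P(f=0)+\mathbb E[wH].\tag{8}$$

Direct calculation gives
$$H-\langle F\rangle=\frac{\langle\log D\rangle}L\ge0,\qquad \frac{dH}{dL}=-\frac{H-\langle F\rangle}L.$$
Since $0\le H\le1$, integration over $[1,e^{1/\varepsilon}]$ shows that some $L$ in this interval satisfies
$$\mathbb E[H-\langle F\rangle]\le\varepsilon.\tag{9}$$
Fix this $L$, and define $K_i=\langle\kappa_i\rangle$ and $\Gamma_i=\langle\phi\zeta_i\rangle$.

For $a\in\mathbb R^n$, Jensen's inequality under $\langle\cdot\rangle$ and Hoeffding's lemma give
$$a\cdot K\le\langle\log D\rangle+\log\mathbb E\big[e^{\sum_i a_i\kappa_i}\mid\theta\big]\le L(H-\langle F\rangle)+C|a|^2.$$
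Optimizing over $a$ for each $\theta$, and using (9) and $L\geq1$, we obtain
$$\mathbb E|K/L|^2\le C\varepsilon.\tag{10}$$

### 3) The gradient of the soft minimum

**Lemma 5.** *There are functions $r_i:\{0,1\}^n\to[0,1]$ with $\sum_i\mathbb Er_i\le C$ such that*
$$W\partial_iH=\mathbb E_i[\Gamma_i+K_i/L]+O(r_i),\qquad(\partial_iH)^2+\Gamma_i^2=O(r_i).\tag{11}$$

*Proof:* Let $\omega_i=(\theta_j,s_j)_{j\ne i}$. For $o\in O_0\cup O_1$, define
$$F_i=\mathbb E[\phi\mid\omega_i],\qquad\gamma_i(o)=\mathbb E[\phi\mid\omega_i,o_i=o]-F_i.$$
Let $d_i=\max_o|\gamma_i(o)|$ and $r_i=\mathbb E[d_i^2\mid\theta]$. None of these objects depends on $(\theta_i,s_i)$.

Given $(\theta,s)$, the $o_i$ are independent, and $\mathbb E[\phi\mid\theta,s,o_i]=F_i+\gamma_i(o_i)$. Bessel's inequality gives
$$\sum_i\operatorname{Var}(\gamma_i(o_i)\mid\theta,s)\le1.$$
The $i$th term is at least a positive constant times the squared oscillation of $\gamma_i$ on $O_{\theta_i}$. The function $\gamma_i$ has mean zero, and $O_0$ meets $O_1$. Thus $d_i$ is at most the sum of its oscillations on $O_0$ and $O_1$. Taking expectations yields $\sum_i\mathbb Er_i\le C$.

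Write $F=F_i+Y_i$, where $Y_i=\mathbb E[\gamma_i(o_i)\mid\theta,s]$ and $|Y_i|\le d_i$. Define $H_i$ and $D_i$ from $F_i$ in the same way that $H$ and $D$ were defined from $F$. For fixed $o$, put $\bar\gamma_i(o)=\mathbb E[D_i\gamma_i(o)\mid\theta]$. This function does not depend on $\theta_i$. Also put
$$\bar Y_i=\mathbb E[D_iY_i\mid\theta]=\mathbb E[\bar\gamma_i(o_i)\mid\theta].$$
Both $\bar\gamma_i$ and $\bar Y_i$ are $O(\sqrt{r_i})$. We have
$$e^{-L(H-H_i)}=\mathbb E[D_ie^{-LY_i}\mid\theta]=1-L\bar Y_i+O(r_i),$$
and the left side lies in $[e^{-L},e^L]$. It follows that
$$H=H_i+\bar Y_i+O(r_i),\qquad D=D_i\big(1-LY_i+L\bar Y_i+O(d_i^2+r_i)\big).$$

Now use $\mathbb E[D_i\kappa_i\mid\theta]=0$ and $\mathbb E[\phi\zeta_i\mid\theta,s]=\mathbb E[\gamma_i(o_i)\zeta_i\mid\theta,s]=O(d_i)$. The two expansions give
$$\begin{aligned}
\partial_iH&=\mathbb E[\bar\gamma_i(o_i)x_i\mid(\theta_j)_{j\ne i}]+O(r_i),\\
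K_i/L&=-\mathbb E[\bar\gamma_i(o_i)\kappa_i\mid\theta]+O(r_i),\\
\Gamma_i&=\mathbb E[\bar\gamma_i(o_i)\zeta_i\mid\theta]+O(r_i).
\end{aligned}$$
These imply the second part of (11). For the first part, average the last two lines over $\theta_i$ and apply (7) to $\bar\gamma_i$. ∎

**Lemma 6.** *Let $v_i=\mathbb E[\zeta_i^2\mid\theta_i,s_i]$. For every fixed $u\in\mathbb R^n$ and every $\theta$,*
$$u\cdot\Gamma\le\sqrt W\,|u|\,I(\langle F\rangle)+C|u|_\infty+C_\varepsilon\,\mathbb E\Big[\Big|\sum_iu_i^2(v_i-W)\Big|^{1/2}\Bigm|\theta\Big].$$

*Proof:* Given $(\theta,s)$, the variables $u_i\zeta_i$ are independent and centered. Their sum has variance $b^2=\sum_iu_i^2v_i$. By (F2) and the inequality $\mathbb E[YN]\le I(\mathbb EY)$,
$$\mathbb E\Big[\phi\sum_iu_i\zeta_i\Bigm|\theta,s\Big]\le b\,I(F)+C|u|_\infty.$$
Substitute $b\le\sqrt W|u|+\big|b^2-W|u|^2\big|^{1/2}$ and average with weight $D$. Concavity of $I$ and the bound $D\le C_\varepsilon$ give the claim. ∎

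## Appendix C: Proof of Theorem 1

Fix $\sigma$ and $\delta$, and put $c=W^{-1/2}$. For each $n$, take an equilibrium strategy $\phi^*$ of $R$ for $f_n$, and let $\phi=\delta+(1-2\delta)\phi^*$. By Lemma 1, $\phi$ guarantees at least $U(f_n)-\delta\Delta$, where $\Delta=\max(\Delta_0,\Delta_1)$. Apply Appendix B to $\phi$. Until the end of Step 2, $\varepsilon$ is fixed and $n\to\infty$.

**Step 1: smoothing.** By (11), $\sum_i\|\partial_iH\|_2^2\le C_\varepsilon$. Expanding in the basis $x_Q$ gives $\|H-T_\mu H\|_2^2\le(1-\mu)C_\varepsilon$. Choose $\mu\in(0,1)$, independent of $n$, so that $\|H-T_\mu H\|_2\le\varepsilon$.

Let $\eta_n=(\max_i\mathrm{Inf}_i(f_n))^{1/2}$, which is positive for large $n$. Let $B=\{i:\|\partial_iH\|_2^2>\eta_n\}$, and let $\mathbb E_B$ average over the entries in $B$. Since $|B|\le C_\varepsilon/\eta_n$,
$$\|f_n-\mathbb E_Bf_n\|_2^2\le\sum_{i\in B}\mathrm{Inf}_i(f_n)\le C_\varepsilon\eta_n\to0.$$
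Put $P=T_\mu\mathbb E_B$, $\bar H=PH$, and $u=\nabla\bar H$. Because $\mathbb E_B$ is self-adjoint and commutes with $T_\mu$,
$$|\mathbb E[w(H-\bar H)]|\le\varepsilon\Delta+o(1).\tag{12}$$

We have $u_i=0$ for $i\in B$, and $u_i=\mu P\partial_iH$ otherwise. Since $|u_i|\le1$, (F1) gives
$$\sum_i\mathbb E|u_i|^3\le\sum_{i\notin B}\|\partial_iH\|_2^q\le C_\varepsilon\eta_n^{(q-2)/2}\to0.\tag{13}$$
In particular, $|u|_\infty$ and $(\sum_iu_i^4)^{1/2}$ tend to zero in $L^1$.

**Step 2: the gradient bound.** For $i\notin B$, we have $P\mathbb E_i\Gamma_i=P\Gamma_i-\mu x_iP\partial_i\Gamma_i$. Also $W|u|^2\le W|u|^2/\mu=\sum_iu_iP(W\partial_iH)$. Therefore (11) gives
$$W|u|^2\le\sum_iu_iP\Gamma_i+\Big|\sum_ix_iu_iP\partial_i\Gamma_i\Big|+\sum_iu_iP\mathbb E_i(K_i/L)+C_\varepsilon\sum_i|u_i|Pr_i.\tag{14}$$
We bound the last three terms first.

- The second term tends to zero in $L^1$. This is Lemma 3 with $A_i=\mu\mathbb E_B\partial_iH\,\mathbf 1_{i\notin B}$ and $A_i'=\mathbb E_B\partial_i\Gamma_i$. Its hypotheses follow from (11) and the definition of $B$.
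- The third term is at most $|u|\xi_1$, where $\xi_1$ is the norm of the vector $(P\mathbb E_iK_i/L)_i$. By (10), $\mathbb E\xi_1\le C\sqrt\varepsilon$.
- The fourth term has expectation at most $C_\varepsilon(\sum_i\mathbb E|u_i|^3)^{1/3}(\sum_i\mathbb Er_i)^{2/3}$, by Hölder's inequality and $0\le Pr_i\le1$. This tends to zero.

The first term is the average of $u(\theta)\cdot\Gamma(\theta')$, where $\theta'$ is drawn from the product kernel $P(\theta,\cdot)$. Apply Lemma 6 at $\theta'$ with the fixed vector $u(\theta)$. Since $I$ is concave and is Lipschitz on $[\delta,1-\delta]$,
$$P\big[I(\langle F\rangle)\big]\le I(\bar H)+C\,P(H-\langle F\rangle).$$
The last summand has expectation at most $C\varepsilon$, by (9).

It remains to control the final term in Lemma 6. Write $\mathbb E[\zeta^2\mid t]=W+b_0x(t)$. Given $\theta$, draw $\theta'$ and then the intentions $s_i\sim\sigma(\cdot\mid\theta_i')$. The resulting $v_i$ are independent and bounded. For $i\notin B$, their means are $W+\mu b_0x(\theta_i)$. Hence
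$$\mathbb E\Big[\Big|\sum_iu_i^2(v_i-W)\Big|\Bigm|\theta\Big]\le C\Big|\sum_ix_iu_i^2\Big|+C\Big(\sum_iu_i^4\Big)^{1/2}.$$
The right side tends to zero in $L^1$, by Lemma 3 with $A_i'=A_i$ and by (13). By Jensen's inequality, the square-root term in Lemma 6 does as well.

Collecting these bounds in (14), we find nonnegative $\xi,\xi'$ such that
$$W|u|^2\le|u|\big(\sqrt W I(\bar H)+\xi\big)+\xi',\qquad\mathbb E\xi\le C\sqrt\varepsilon,\qquad\mathbb E\xi'\to0.$$
Solving the quadratic inequality gives $|u|\le cI(\bar H)+\xi/W+\sqrt{\xi'/W}$.

The constant $C$ does not depend on $\varepsilon$. We may therefore let $\varepsilon=\varepsilon_n\to0$ slowly enough that all the error terms above still vanish. Together with (8) and (12), this yields functions $\bar H_n$ with values in $[\delta,1-\delta]$ such that
$$U(f_n)\le\Delta_0\Phi(z)+\mathbb E[w\bar H_n]+\delta\Delta+o(1),\tag{15}$$
$$\sum_i\mathbb E|\partial_i\bar H_n|^3\to0,\qquad\mathbb E\big(|\nabla\bar H_n|-cI(\bar H_n)\big)_+\to0.\tag{16}$$

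**Step 3: the limiting law.** Pass to a subsequence on which $U(f_n)$ tends to its upper limit and $(w,\Phi^{-1}(\bar H_n))$ converges in law to a pair $(w_\infty,h)$. The variable $h$ is bounded, and $w_\infty$ has the law of $w_z(Z)$.

For $y\in\mathbb R$ and $b>0$, define $\chi(t)=\Phi\big((y-\Phi^{-1}(t))/b\big)$. On $[\delta,1-\delta]$, this function is smooth and bounded away from zero and one. It satisfies $|\chi'(t)|I(t)=I(\chi(t))/b$. Taylor expansion gives
$$|\nabla\chi(\bar H_n)|\le|\chi'(\bar H_n)|\,|\nabla\bar H_n|+C_\chi\Big(\sum_i(\partial_i\bar H_n)^4\Big)^{1/2}.$$
Apply Lemma 2 to $\chi(\bar H_n)$ and use (16). In the limit,
$$I\big(\mathbb E\chi(\Phi(h))\big)\le\sqrt{1+c^2/b^2}\;\mathbb EI\big(\chi(\Phi(h))\big).$$

Let $\Pi_b(y)=\mathbb E\Phi((y-h)/b)$. This is the distribution function of $h+bN$, with $N$ independent of $h$. The last inequality says that $I(\Pi_b)\le\sqrt{b^2+c^2}\,\Pi_b'$, or equivalently
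$$(\Phi^{-1}\circ\Pi_b)'\ge(b^2+c^2)^{-1/2}.$$
Thus $h+bN$ has the law of $\Psi_b(Z)$, where $\Psi_b=\Pi_b^{-1}\circ\Phi$ is increasing and $\sqrt{b^2+c^2}$-Lipschitz. The medians $\Psi_b(0)$ are bounded. Letting $b\to0$ and using the Arzelà–Ascoli theorem, we find a nondecreasing $c$-Lipschitz function $\Psi$ such that $h$ has the law of $\Psi(Z)$.

**Step 4: comparison with the Gaussian problem.** Both $w_z$ and $\Phi\circ\Psi$ are nondecreasing. The rearrangement inequality gives the first bound in
$$\mathbb E[w_\infty\Phi(h)]\le\mathbb E\big[w_z(Z)\Phi(\Psi(Z))\big]\le\mathbb E\big[w_z(Z)\Phi\big(\Psi(z)+c(Z-z)\big)\big].$$
The second bound holds pointwise, because $\Psi$ is $c$-Lipschitz and $w_z$ changes sign at $z$.

The last factor is the conditional probability, given $Z$, that $Z+\sqrt WN\ge z-\Psi(z)/c$. It therefore comes from a test allowed in (6). By (15),
$$\limsup_nU(f_n)\le\Lambda(W,z)+\delta\Delta.$$
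Finally, let $\delta\to0$ and $W\to V$. The normal noise laws converge in total variation, so $\Lambda(W,z)\to\Lambda(V,z)$. ∎

## Appendix D: Proof of Theorem 2

Let $g$ attain (3). For each $m\in M$, write $v_g(t,m)=a_m+b_mx(t)$. Then $a_m+b_mg(m,e)$ is an unbiased estimate of $v_g(t,m)$. Define
$$Z_n=\frac1{\sqrt n}\sum_ix_i,\qquad Y_n=\frac1{\sqrt n}\sum_ig(m_i,e_i),$$
$$\nu_n=\frac1n\sum_iv_g(\theta_i,m_i),\qquad\hat\nu_n=\frac1n\sum_i\big(a_{m_i}+b_{m_i}g(m_i,e_i)\big).$$
The receiver can compute $Y_n$ and $\hat\nu_n$.

Consider any sequence of sender strategies. Chebyshev's inequality gives $\hat\nu_n-\nu_n\to0$ in probability. Also $\nu_n\le n^{-1}\sum_i\max_mv_g(\theta_i,m)$, and the right side tends to $V$ in probability. Given $(\theta,m)$, (F2) couples $Y_n-Z_n$ with a centered normal variable of variance $\nu_n$, at expected distance at most $C/\sqrt n$. Hence every subsequence has a further subsequence along which
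$$(Z_n,\nu_n,\hat\nu_n,Y_n)\Rightarrow(Z,\nu,\nu,Y),\qquad Y=Z+\sqrt\nu N.\tag{17}$$
Here $0\le\nu\le V$, and $N$ is independent of $(Z,\nu)$.

Let $R$ draw an independent standard normal variable $N'$ and choose $a=1$ exactly when
$$Y_n+\sqrt{(V-\hat\nu_n)_+}\,N'\ge y^*.\tag{18}$$
Given $(Z,\nu)$, the limit of the left side is normal with mean $Z$ and variance $V$. The utility therefore tends to $\Lambda(V,z)$. Since the sequence of sender strategies was arbitrary, the convergence is uniform.

It follows that $\liminf_n U(q_{n,z})\ge\Lambda(V,z)$. The influences of $q_{n,z}$ are $O(n^{-1/2})$, and $\mathbb P(q_{n,z}=0)\to\Phi(z)$. Theorem 1 gives the matching upper bound. ∎

## Appendix E: Proof of Theorem 3

Take equilibrium sender strategies and any subsequence that satisfies (17). We show that $\nu=V$ almost surely.

Against these strategies, $R$ cannot earn more than $U(q_{n,z})$, which tends to $\Lambda(V,z)$. Applying this to strategies of the form $\psi(\hat\nu_n,Y_n)$ gives
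$$\Delta_0\Phi(z)+\mathbb E[w_z(Z)\psi(\nu,Y)]\le\Lambda(V,z)\tag{19}$$
for all continuous $\psi$ with values in $[0,1]$. By approximation in $L^1$, (19) holds for all measurable $\psi$ with values in $[0,1]$.

The limiting form of (18) attains equality in (19). On $\{\nu<V\}$, it chooses each action with positive probability. Its optimality therefore requires
$$\mathbb E[w_z(Z)\mid\nu,Y]=0\quad\text{almost surely on }\{\nu<V\}.$$
Since $N$ is independent of $(Z,\nu)$, for every real $t$ we obtain
$$0=\mathbb E\big[w_z(Z)\mathbf 1_{\nu<V}\,e^{\mathrm itY+t^2\nu/2}\big]=\mathbb E\big[w_z(Z)\mathbf 1_{\nu<V}\,e^{\mathrm itZ}\big].$$
Uniqueness of Fourier transforms gives $w_z(Z)\,\mathbb P(\nu<V\mid Z)=0$ almost surely. The function $w_z$ never vanishes, so $\nu=V$ almost surely. Thus $\nu_n\to V$ in probability along the full sequence.

For a binary detector, (4) and the identity $\alpha(1-\alpha)-\beta(1-\beta)=JG$ give
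$$V-\nu_n=\frac{|G|}{p(1-p)J}\times\begin{cases}1-\tau_n,&G>0,\\ \tau_n,&G<0.\end{cases}$$
This proves Theorem 3. ∎

The same argument shows that $\Lambda$ is strictly decreasing in $V$. If $0<V'<V$ and $\Lambda(V',z)\le\Lambda(V,z)$, then (19) would hold with $\nu\equiv V'$. We have just shown that this is impossible.

## References

[1] J. Pawlick, E. Colbert, and Q. Zhu. Modeling and analysis of leaky deception using signaling games with evidence. arXiv:1804.06831, 2018.

[2] V. P. Crawford and J. Sobel. Strategic information transmission. *Econometrica*, 50, 1982.

[3] N. Kartik. Strategic communication with lying costs. *Review of Economic Studies*, 76, 2009.

[4] I. Balbuzanov. Lies and consequences: The effect of lie detection on communication outcomes. *Intl. J. of Game Theory*, 48, 2019.

[5] F. Ederer and W. Min. Bayesian persuasion with lie detection. NBER working paper, 2022.

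[6] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Math.*, 171, 2010.

[7] E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.*, 19, 2010.

[8] E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. arXiv:1210.4126, 2012.

[9] A. De, E. Mossel, and J. Neeman. Majority is stablest: Discrete and SoS. In *Proc. STOC*, 2013.

[10] R. Eldan, D. Mikulincer, and P. Raghavendra. Noise stability on the Boolean hypercube via a renormalized Brownian motion. arXiv:2208.06508, 2022.

[11] N. Weinberger and O. Shayevitz. Self-predicting Boolean functions. arXiv:1801.04103, 2018.

[12] S. Heilman. Designing stable elections. arXiv:2006.05460, 2020.

[13] D. Blackwell, L. Breiman, and A. J. Thomasian. The capacities of certain channel classes under random coding. *Ann. Math. Statist.*, 31, 1960.

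[14] U. Feige, Y. Mansour, and R. E. Schapire. Learning and inference in the presence of corrupted inputs. In *Proc. COLT*, 2015.

[15] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, 60, 1965.

[16] C. Stein. Efficient nonparametric testing and estimation. In *Proc. Third Berkeley Symp. Math. Statist. Probab.*, 1956.

[17] M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer, 2011.

[18] S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 25, 1997.

[19] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123, 1996.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

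[22] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.
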